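# Tight Bounds on OR-Tree Search and Difference Listing for the m Best Solutions of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the exact heuristic, m-A\* finds the $m$ best solutions of a graphical model on $N$ variables with at most $mN$ node expansions. We determine how far this bound can be lowered for fixed domain size $k$, induced width at most $w\ge1$, and $2\le m\le 2^{\gamma N}$, where $\gamma>0$ depends only on $k$. Let $L=\log m$ and $\lambda=\log(N/L)$. In the OR search tree, the worst case is $\Theta(mN\min\{1,w\lambda/L\})$ expansions under the best static variable ordering and $\Theta(mN\min\{1,(w+\lambda)/L\})$ under the best dynamic ordering. If each solution may instead be obtained by editing an earlier one, the worst case is $\Theta(mN\min\{1,w/L\})$ value changes. We attain the last bound, in sorted order, with an additive time overhead of one bucket elimination and $O(m\log m)$. The lower bounds are unconditional. They concern explicit assignments and do not apply to pointer-based representations of solutions.

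## 1 Introduction

Best-first search and bucket elimination (BE) are two standard tools for optimization over graphical models. Dechter, Flerova and Marinescu (2012) combined them for the $m$-best task. They showed that m-A\*, guided by the exact heuristic, expands at most $mN$ nodes (their Theorem 5). Letting BE supply this heuristic gives their algorithm BE-Greedy-m-BF, with stated complexity $O(Nk^{w^*}+mN)$ for induced width $w^*$ (their Theorem 8).

The heuristic is already perfect, so fewer expansions can come only from a different search space. This paper determines how much can be gained by reordering the variables, or by moving directly from one solution to another.

Our contributions, for fixed $k$ and $m\le2^{\gamma N}$, are as follows. Write $L=\log m$ and $\lambda=\log(N/L)$, and cap every factor below at 1.

1. Listing solutions by their differences multiplies the worst case $mN$ by $\Theta(w/L)$. We also find the leading constant when $1\ll w\ll L\ll N$ (Section 3).
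2. The best dynamic ordering multiplies it by $\Theta((w+\lambda)/L)$. One change of direction along each path suffices (Section 4).
3. The best static ordering multiplies it by $\Theta(w\lambda/L)$. The sum in the previous bound becomes a product (Section 5).
4. A variant of BE-Greedy-m-BF produces a sorted difference listing. Beyond the cost of BE it takes $o(mN)$ time whenever $w\ll L\ll N$ (Section 6).

The three bounds are different. For $w=1$ and $m=N$, no ordering improves on $\Theta(mN)$ in the worst case, whereas differences save a factor of $\log N$. For $w\approx\log N$ and $L\approx\log^2N$, no static ordering improves on $\Theta(mN)$, whereas a dynamic one saves a factor of $\log N$.

Two lines of earlier work are closest to ours.

- Eppstein and Kurz (2017) find the $m$ best solutions on graphs of fixed treewidth in logarithmic time each. Their solutions are implicit, and variable values must still be extracted.
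- Tziavelis, Gatterbauer and Riedewald (2022) give the strongest bounds we know for explicit ranked enumeration. They write each solution in full, so the term $mN$ remains.

Section 7 discusses related ideas, several of which come from coding theory.

## 2 Background

A graphical model has $N$ variables, each with $k\ge2$ values, and a cost $c(x)=\sum_j f_j(x)$ that is a sum of real-valued local functions. Every complete assignment is a *solution*. The *width* of a model is the least induced width, or treewidth, of its primal graph. Logarithms are base 2 unless marked, and implied constants depend only on $k$. Distances are Hamming distances.

Except in Section 6, we assume that all solutions have distinct costs. Tiny unary terms ensure this without changing the width or reversing a strict inequality. In our examples, a condition is *forced* by a sufficiently large penalty, and unused variables are forced to 0. A *Boolean* variable is one forced into $\{0,1\}$.

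### 2.1 Three Measures of Effort

A *dynamic ordering* chooses the next variable as a function of the assignments made so far. A *static ordering* uses the same sequence on every path. Either one defines an OR search tree. We do not require the ordering itself to have small induced width.

With the exact heuristic, the value of a node is the cost of its best completion. Hence m-A\* expands exactly the nodes on the paths to the $m$ best solutions. We count these nodes, including the leaves and excluding the root. Any algorithm that reaches these leaves by descending the same tree must generate all of them. Let $\mathrm{Stat}$ and $\mathrm{Dyn}$ be the minimum count over static and dynamic orderings, respectively. The ordering may depend on $m$ and on all the costs.

A *difference listing* gives one of the $m$ best solutions in full. It gives each of the others as the index of an earlier solution together with the values that change. Let $\mathrm{Diff}$ be the least number of values in such a listing.

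**Theorem 1 (main result).** *For each $k\ge2$ there is $\gamma>0$ with the following property. Let $w\ge1$, $2\le m\le2^{\gamma N}$, $L=\log m$ and $\lambda=\log(N/L)$. Over models with $N$ variables, domain size $k$ and width at most $w$,*

$$\max\mathrm{Diff}=\Theta\big(mN\min\{1,\;w/L\}\big),$$
$$\max\mathrm{Dyn}=\Theta\big(mN\min\{1,\;(w+\lambda)/L\}\big),$$
$$\max\mathrm{Stat}=\Theta\big(mN\min\{1,\;w\lambda/L\}\big).$$

Theorem 1 follows from Theorems 2–7. We keep its assumptions throughout and take $\gamma\le2^{-10}$, so that $\lambda\ge10$.

### 2.2 Two Tools

A set $U$ of variables is *improvable at $x$* if some cheaper solution differs from $x$ only on $U$. Given an ordering, let $\mathrm{own}(x)$ be the number of non-root nodes whose best completion is $x$.

**Lemma 1 (charging).** *The number of expanded nodes is the sum of $\mathrm{own}(x)$ over the $m$ best solutions. If the last $z$ variables on the path to $x$ contain a set improvable at $x$, then $\mathrm{own}(x)\le z$. Moreover, $\mathrm{Diff}\le\mathrm{Dyn}\le\mathrm{Stat}\le mN$.*

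*Proof.* A node is expanded exactly when its best completion is among the $m$ best, which gives the first claim. In the second claim, every node of depth at most $N-z$ on the path has a completion cheaper than $x$.

The nodes counted by $\mathrm{own}(x)$ form a final segment of the path to $x$. For the optimum, this segment has $N$ nodes. For any other $x$, the node just above the segment has a cheaper completion, at distance at most $\mathrm{own}(x)$ from $x$. Thus $\mathrm{Diff}\le\mathrm{Dyn}$. The other inequalities are immediate. ∎

The second tool is a standard separator property (Robertson and Seymour 1986).

**Lemma 2 (cutsets).** *Let a graph have $n$ vertices and treewidth at most $w$, and let $t\ge1$ be an integer. The vertices can be partitioned into a cutset $S$ with $|S|\le(w+1)(t-1)$ and at most $2t$ blocks of size at most $n/t$, with no edge between different blocks.*

*Proof.* Root a tree decomposition. While more than $n/t$ vertices remain, take a lowest bag whose subtree contains more than $n/t$ remaining vertices. Put the remaining vertices of this bag in $S$. Make a block from the other remaining vertices of each child subtree, and remove all these vertices. The new blocks have no edges to one another or to the vertices that remain.

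There are at most $t-1$ rounds, and the vertices left at the end form one more block. Finally, merge pairs of blocks of size at most $n/(2t)$ until at most one such block is left. There are then at most $2t$ blocks. ∎

Once $S$ is assigned, the cost is a constant plus one term per block.

## 3 Listing Solutions by Their Differences

Let $\theta=1-1/k$.

### 3.1 Most Solutions Are Close to a Better One

A solution far from every cheaper solution must have the same property within each block. Only a few assignments of a block can have it.

**Theorem 2.** *Every model of width at most $w$ has a difference listing, in order of cost, with $O(mNw/L)$ values. If $w\to\infty$ and $L/w\to\infty$, then $(\theta+o(1))\,mNw/\log_k m$ values suffice.*

*Proof.* Fix $0<\delta<1$ and put
$$t=\left\lfloor\frac{(1-\delta)\log_k m}{w+1+2\log_k(1+1/\delta)}\right\rfloor .$$
Suppose $t\ge1$. Apply Lemma 2 and let $R=(\theta+\delta)N/t$. Call a solution *isolated* if no cheaper solution is within distance $R$.

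Fix an assignment to $S$ and a block $B$. Consider the distinct restrictions to $B$ of the isolated solutions that extend this assignment. They are pairwise more than $R$ apart, since otherwise the cheaper of two restrictions could replace the other.

Suppose there are $M$ such restrictions. Each coordinate separates at most $\theta M^2$ ordered pairs, so
$$M(M-1)R\le\theta M^2N/t .$$
This is Plotkin's (1960) argument, and it gives $M\le1+1/\delta$. The number of isolated solutions is therefore at most
$$k^{(w+1)t}(1+1/\delta)^{2t}\le m^{1-\delta}.$$

A solution cheaper than one of the $m$ best is itself among the $m$ best. So there is a sorted listing with at most $mR+Nm^{1-\delta}$ values.

For the first claim take $\delta=1/2$. If $t=0$, then $L=O(w)$ and the bound $mN$ suffices. For the second claim, $t=(1-\delta-o(1))(\log_k m)/w$ and $Nm^{1-\delta}=o(mN/L)$. Now let $\delta$ tend to 0. ∎

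### 3.2 A Matching Example

We arrange for the cheapest solutions to form a code whose symbols depend on a sliding window of a message.

**Theorem 3.** *Some model of width at most $w$ has $\mathrm{Diff}=\Omega(mN\min\{1,w/L\})$. If $L/w\to\infty$ and $N/L\to\infty$, some such model has $\mathrm{Diff}\ge(\theta-o(1))\,mNw/\log_k m$.*

*Proof.* Let $a=\lceil\log_k m\rceil$. By lowering $w$ if necessary, assume $w\le a$. Take message variables $u_1,\dots,u_a$ and windows
$$W_j=\{u_i: j-w<i\le j\},\qquad j=1,\dots,a+w-1.$$
Attach $n=\lfloor(N-a)/(a+w-1)\rfloor$ output variables to each window. Force each output to equal a function of its window, given by a table of its own.

The windows form a path of bags, and each output adds a bag of size at most $w+1$. The width is thus at most $w$. At least $m$ solutions incur no penalty, so the $m$ best are among them.

Fix $0<\delta<\theta$ and suppose $n\ge(1+2\ln k)/\delta^2$. Choose all table entries independently and uniformly. Each $u_i$ lies in exactly $w$ windows. Let $A_i$ be the event that some two messages differing at $u_i$ differ on fewer than $(\theta-\delta)nw$ outputs of these windows.

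For a fixed pair of messages, these $nw$ outputs differ independently, each with probability $\theta$. The windows involve fewer than $2w$ message variables. By Hoeffding's inequality and a union bound,
$$\Pr[A_i]\le k^{4w}e^{-2\delta^2nw}\le e^{-2w}.$$

The Lovász local lemma states that events of probability at most $p$, each mutually independent of all but $d$ others, can be avoided simultaneously if $ep(d+1)\le1$ (Alon and Spencer 2016). Here $d\le2w-2$ and $e^{1-2w}(2w-1)\le1$. So some choice of tables avoids every $A_i$.

For this choice, any two of the $m$ best solutions are at distance at least $(\theta-\delta)nw$. Consequently $\mathrm{Diff}\ge(\theta-\delta)\,mnw$.

For the first claim take $\delta=1/4$. We have $n=\Omega(N/L)$, which is large enough when $\gamma$ is small. For the second claim, $n=(1-o(1))N/\log_k m$ tends to infinity, so $\delta$ may tend to 0. ∎

**Corollary 1 (leading constant).** *For fixed $k$, if $w$, $L/w$ and $N/L$ all tend to infinity, then*
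$$\max\mathrm{Diff}=\Big(1-\frac1k+o(1)\Big)\frac{mNw}{\log_k m}.$$

In a sorted listing, it matters that a solution may refer to any earlier one. Force a chain of $\lfloor N/2\rfloor$ Boolean variables to be equal, at cost 1 when they are on. Add $\lceil L\rceil$ independent Boolean variables with costs $2,4,8,\dots$. Consecutive solutions among the $m$ best then differ on the whole chain.

## 4 Dynamic Variable Orderings

### 4.1 One Change of Direction Suffices

Take a cutset $S$ and blocks $B_1,B_2,\dots$ from Lemma 2. The *base order* assigns $S$ first and then the blocks in turn. Number the variables outside $S$ by their positions in this order.

The *default* at position $p$ is the value at $p$ in the best completion of all earlier assignments. A solution *deviates* at $p$ if it takes another value there. A solution is determined by its values on $S$ together with the positions and values of its deviations.

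**Rule $j$.** Follow the base order until $S$ is assigned and $j$ deviations have occurred. Then process the blocks that still have unassigned variables from last to first, keeping the base order inside each block.

This is a valid dynamic ordering, because a deviation is recognized as soon as it is assigned. The rule postpones the variables that immediately follow the $j$-th deviation. These are likely to include the next deviation, which can be undone.

**Theorem 4.** *Every model of width at most $w$ has $\mathrm{Dyn}=O(mN(w+\lambda)/L)$.*

*Proof.* Put $t=\lfloor L/(4(w+1)\log k)\rfloor$ and $r=\lfloor\alpha L/\lambda\rfloor$, where the constant $0<\alpha<1$ satisfies $\alpha(2+\log(ek/\alpha))\le1/4$. If $t=0$ or $r=0$, then $L=O(w+\lambda)$ and the bound $mN$ suffices.

Otherwise, since $r\log(ekN/r)$ increases for $r\le N$,
$$r\log\frac{ekN}{r}\le\frac{\alpha L}{\lambda}\Big(\log\frac{ek}{\alpha}+\lambda+\log\lambda\Big)\le\frac L4 .$$
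So at most $k^{|S|}(ekN/r)^r\le\sqrt m$ solutions have fewer than $r$ deviations. Each of them owns at most $N$ nodes.

Let $x$ be any other solution. Let $p_1<\dots<p_r$ be its first $r$ deviations, and put $p_0=0$. Fix $0\le j<r$. Let $B$ be the block containing $p_{j+1}$, and let $U$ be the part of $B$ from $p_{j+1}$ onward.

The set $U$ is improvable at $x$. Indeed, given $S$, the blocks contribute separately to the cost. Hence the unique best assignment to $U$, given the other values of $x$, uses the default at $p_{j+1}$, whereas $x$ does not.

Under Rule $j$, the positions from $p_j+1$ to the end of $B$ form a final segment of the path to $x$, and they contain $U$. Lemma 1 gives
$$\mathrm{own}(x)\le p_{j+1}-p_j+N/t .$$
The average of this bound over $j=0,\dots,r-1$ is at most $N/r+N/t$. Some rule therefore expands at most
$$mN/r+mN/t+N\sqrt m=O(mN(w+\lambda)/L)$$
nodes. ∎

### 4.2 No Dynamic Ordering Does Better

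Theorem 3 accounts for the term $w$. The term $\lambda$ arises when each solution has only a few deviations, in unpredictable places.

**Theorem 5.** *Some model of width at most 1 has $\mathrm{Dyn}=\Omega(mN\min\{1,\lambda/L\})$. Consequently, some model of width at most $w$ has $\mathrm{Dyn}=\Omega(mN\min\{1,(w+\lambda)/L\})$.*

*Proof.* Let $r=\lceil L/\lambda\rceil$ and $V(n)=\sum_{i\le r}\binom ni$. Since $r\le L$, we have $V(N)>(N/r)^r\ge2^{\lambda r}\ge m$. Let $n$ be largest with $V(n)\le m$. Then $1\le n<N$ and $m<V(n+1)\le2V(n)$.

Take $n$ chains of $g=\lfloor N/n\rfloor$ Boolean variables. Force each chain to be constant, at cost 1 when it is on. The $V(n)$ penalty-free solutions with at most $r$ chains on are among the $m$ best.

Fix a dynamic ordering and $1\le j\le n$. Consider a depth at which the number of unassigned variables lies in $[(n-j)g,\,(n-j+1)g)$. At this depth, every path has touched at least $j$ chains. A node therefore determines the values of the first $j$ chains touched, in the order they were touched.

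Every binary string of length $j$ with at most $r$ ones occurs in this way on the path to one of our $V(n)$ solutions. To obtain it, follow the ordering, give the first $j$ chains encountered the prescribed values, and turn the others off. Each of these $g$ depths thus has at least $V(j)$ expanded nodes.

Using $\sum_{j=1}^n\binom ji\ge\frac{n}{i+1}\binom ni$ and $gn\ge N/2$, we get
$$\mathrm{Dyn}\ge g\sum_{j=1}^nV(j)\ge\frac{gnV(n)}{r+1}\ge\frac{mN}{4(r+1)} .$$
This proves the first claim. For the second, take the harder of this model and the model of Theorem 3, and use $\mathrm{Diff}\le\mathrm{Dyn}$. ∎

## 5 Static Variable Orderings

### 5.1 A Random Ordering of Nested Pieces

A static ordering cannot wait to see where a solution deviates. We instead postpone randomly chosen regions of every size.

**Theorem 6.** *Every model of width at most $w$ has $\mathrm{Stat}=O(mNw\lambda/L)$. This bound holds in expectation for a random ordering whose distribution depends only on the primal graph, $k$, $w$ and $m$.*

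*Proof.* Put $t=\lfloor L/(12+4(w+1)\log k)\rfloor$. If $t=0$, the bound $mN$ suffices.

*The pieces.* Apply Lemma 2 to obtain $S$, and call the blocks *root pieces*. Split each piece $P$ recursively:

- If $|P|\le w+1$, set $S_P=P$ and give $P$ no children.
- Otherwise apply Lemma 2 with parameter 2 to the graph induced on $P$. This gives a cutset $S_P$ of size at most $w+1$ and at most four child pieces of size at most $|P|/2$.

Each variable lies in at most $D=1+\lceil\log(N/(t(w+1)))\rceil$ pieces. Since $t(w+1)=\Theta(L)$, we have $D=O(\lambda)$. All outside neighbors of a piece lie in $S$ or in the cutsets of its proper ancestors.

*Most solutions have many improvable pieces.* Let $I(x)$ be the set of pieces improvable at $x$. If a piece belongs to $I(x)$, so does its parent.

We claim that $x$ is determined by $I(x)$, its values on $S$, and its values on $S_P$ for all $P\in I(x)$. Every other variable lies in a piece $Q\notin I(x)$ all of whose proper ancestors belong to $I(x)$. The values of the outside neighbors of $Q$ are then known. Given these values, $x$ restricted to $Q$ is the unique best assignment.

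When $|I(x)|<t$, this information can be recorded from the top down. We need the values on $S$, one bit per root piece, and at most $t$ records of four bits and $w+1$ values. The number of such solutions is at most
$$k^{(w+1)t}\,2^{2t}\,(16k^{w+1})^t\le\sqrt m .$$

*The ordering.* Arrange all pieces in a uniformly random sequence $P_1,P_2,\dots$. Put the variables of $P_1$ last, those of $P_2\setminus P_1$ just before them, and so on. Put $S$ first.

Suppose $|I(x)|\ge t$, and let $P_i$ be the first piece of the sequence that belongs to $I(x)$. By Lemma 1, $\mathrm{own}(x)\le|P_1\cup\dots\cup P_i|$.

Fix a variable $X$, and consider the pieces that belong to $I(x)$ or contain $X$. The variable lies in the union only if the first of these pieces contains $X$. This has probability at most $D/t$. Hence the expected number of expansions is at most
$$mND/t+N\sqrt m=O(mNw\lambda/L).\qquad∎$$

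### 5.2 No Static Ordering Does Better

The factor $D$ above pays for postponing regions of every size. We now show that this price is necessary. Each good solution of our example is confined to one subtree of a binary tree, where it varies on about $L/w$ equal cells. The good solutions are spread evenly over all sizes and locations of that subtree.

**Theorem 7.** *Some model of width at most $w$ has $\mathrm{Stat}=\Omega(mN\min\{1,w\lambda/L\})$.*

*Proof.* Replacing $w$ by $\min\{w,\lfloor L\rfloor\}$ changes the claimed bound by at most a constant factor. If then $w<8$, Theorem 5 suffices. So assume $8\le w\le L$.

*Parameters.* Let $b=\lfloor(w-2)/3\rfloor\ge2$, and let $q$ be least with $2^q(b-1)\ge L$. Then $q\ge1$ and $2^qb\le4L$, so $2^q=O(L/w)$. Put
$$\Lambda=\lfloor\min\{\lambda-5,\;L/4\}\rfloor,\qquad H=q+\Lambda-1,\qquad n=\lfloor N/2^{H+1}\rfloor .$$
Since $6b\cdot2^{H+1}\le24L\cdot2^\Lambda\le N$, we have $n\ge6b$.

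Take $2^b-1$ *labels*, one of which is called 0. Give them codewords in $\{0,1\}^n$ at pairwise distance at least $n/4$. A greedy choice works, since a ball of radius $n/4$ has at most $2^{0.82n}$ points and $0.18n\ge b$.

*Variables.* Take a complete binary tree of height $H$. Each tree node $u$ has a state $y_u$, stored in $b$ Boolean variables, which is either a label or the symbol $*$. It also has a Boolean flag $z_u$. Each leaf has $n$ Boolean output variables. We force the following conditions.

- The state of a leaf is a label, and its outputs spell the codeword of that label.
- If both children of $u$ hold the same label, then $y_u$ is that label. Otherwise $y_u=*$.
- The root has flag 1. Any other node has flag 1 exactly when its parent has flag 1 and its sibling has state 0.

Penalty-free solutions correspond one-to-one to labelings of the leaves. In such a solution, $y_u=*$ exactly when the labeling is not constant below $u$. Also, $z_u=1$ exactly when all leaves outside the subtree of $u$ have label 0.

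The number of outputs is between $N/4$ and $N/2$. There are at most $2^{H+1}(b+1)\le N/4$ state and flag variables. For a tree decomposition, use one bag for each internal node together with its two children. Attach one bag for each output together with the state of its leaf. The width is at most $3b+2\le w$.

*Costs.* If a labeling has at least two nonzero leaves, call their lowest common ancestor its *top*. An internal node $v$ is the top exactly when $z_v=1$ and neither child has state 0. This condition lies within one bag.

A *site* is a tree node of depth less than $\Lambda$. Its *cells* are its $2^q$ descendants $q$ levels below. Write $\mu(u)=2^{-\mathrm{depth}(u)}$, and give site $v$ the quota
$$m_v=\lfloor m\,\mu(v)/\Lambda\rfloor .$$
Since $\Lambda2^\Lambda\le m$, every quota is positive, and the quotas sum to between $m/2$ and $m$.

Let $K=2^{H+1}$, which exceeds the number of tree nodes. Start with the cost
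$$c_0=1+\sum_{u:\,y_u=*}K^{\mathrm{depth}(u)},$$
and break its ties by tiny unary terms.

Consider the labelings whose top is a site $v$ of depth $i$. If such a labeling is constant on each cell of $v$, it has stars only at depths less than $i+q$. Otherwise it has a star at depth $i+q$, and so costs more than every labeling of the first kind. Giving the cells arbitrary nonzero labels produces $(2^b-2)^{2^q}\ge2^{(b-1)2^q}\ge m$ labelings of the first kind.

Call the $m_v$ cheapest labelings with top $v$ *chosen*. We have shown that they are constant on the cells of $v$. Let $\tau_v$ be the largest of their costs. For each site $v$, add a local function that equals $-\tau_v$ when $v$ is the top and 0 otherwise.

Now every chosen labeling costs at most 0, and every other labeling costs more than 0. With sufficiently large penalties and a final tiny tie-breaking term, all chosen labelings are among the $m$ best solutions.

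*The end of an ordering affects few sites.* Fix any static ordering. Let $Z$ consist of its last $\lfloor\rho N\rfloor$ variables, where
$$\rho=\frac{\Lambda}{128(\Lambda+2^{q+1})}.$$
Call a tree node *erased* if at least $1/8$ of the outputs below it lie in $Z$. Call a site *spoiled* if one of its cells is erased.

Let $\mathcal E$ be the set of erased nodes with no erased proper ancestor. Their subtrees are disjoint, and there are at least $N/4$ outputs. Hence
$$\sum_{E\in\mathcal E}\mu(E)\le32\rho .$$
A spoiled site either lies in the subtree of some $E\in\mathcal E$ or is an ancestor at most $q$ levels above one. For a given $E$, the sites of the first kind have total measure at most $\Lambda\mu(E)$. Those of the second kind have total measure at most $2^{q+1}\mu(E)$. Therefore
$$\sum_{v\text{ spoiled}}m_v\le\frac m\Lambda\cdot32\rho\,(\Lambda+2^{q+1})=\frac m4 .$$
At least $m/4$ chosen labelings thus have unspoiled tops.

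*These labelings remain distinct outside $Z$.* Let $x\ne x'$ be two of them, with tops $v$ and $v'$, where $\mathrm{depth}(v)\ge\mathrm{depth}(v')$. Each cell of $v$ either lies within a cell of $v'$ or is disjoint from the subtree of $v'$. So both labelings are constant on each cell of $v$. There are two cases.

- If they differ at a leaf below $v$, they differ at all leaves of some cell of $v$.
- Otherwise they differ at a leaf outside the subtree of $v$, where $x$ is 0 and $x'$ is not. This leaf lies in a cell $u$ of $v'$. The labelings differ at every leaf below $u$ that is not below $v$. These are at least half of the leaves below $u$.

In both cases, $x$ and $x'$ differ on at least $1/8$ of the outputs below a node that is not erased. One of those outputs lies outside $Z$.

It follows that every depth of the search tree from $N-|Z|$ to $N$ has at least $m/4$ expanded nodes. Thus $\mathrm{Stat}\ge\rho mN/4$. Since $\Lambda=\Theta(\min\{\lambda,L\})$ and $2^q=O(L/w)$, we have $\rho=\Omega(\min\{1,w\lambda/L\})$. ∎

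## 6 Algorithm Cutset-BE-m-BF

Theorems 4 and 6 count expansions and do not charge for evaluating the heuristic. For difference listings we can also bound the full running time. Assume the model is given by $O(N)$ tables and an elimination ordering of width $w$. An arithmetic operation, comparison or table access costs one step. Ties between solutions are allowed.

**Preprocessing.** Put $t=\max\{1,\lfloor L/(2(w+1)\log k)\rfloor\}$ and apply Lemma 2. Use the base order of Section 4.1, with each block arranged in reverse elimination order. For each assignment $\sigma$ to $S$, run BE on the conditioned model.

Let $\psi_p$ be the sum of the functions in the bucket of the variable $X_p$ at position $p$. Define its *regret* by $e_p=\psi_p-\min_{X_p}\psi_p$, and store one minimizing value as the default. The BE messages telescope, so for every $x$ extending $\sigma$,
$$c(x)=c^*(\sigma)+\sum_p e_p(x),$$
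where $c^*(\sigma)$ is the conditioned optimum. Each $e_p$ is nonnegative. Given $\sigma$, it depends only on $X_p$ and earlier variables of the same block.

**A forest of solutions.** The roots are the solutions without deviations, one for each $\sigma$. The parent of any other solution is obtained by using defaults from its last deviation onward. A child differs from its parent within a single block, and its cost exceeds the parent's by the regret of the new deviation.

The children of a solution $x$ fall into at most $2t$ groups, according to the block of the new deviation. We store each group as a binary heap of (position, value) pairs, keyed by regret. Heaps are built in linear time and never modified.

For a block after the last deviation of $x$, the heap depends only on $\sigma$. We precompute these heaps and the default values of all blocks. Only the heap for the rest of the block containing the last deviation must be built when $x$ is reached.

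**Algorithm 1: Cutset-BE-m-BF**

1. Preprocess, and insert all roots into a priority queue keyed by solution cost.
2. Extract the cheapest entry.
   - If it is a root $y$, output $y$ using at most $N$ values.
   - Otherwise it is a pair $(x,\nu)$, where $x$ has been output and $\nu$ is a heap node. Compute and store the changed block of the child $y$ that $\nu$ describes. Output the index of $x$ and the changes. Insert $(x,\nu')$ for each heap child $\nu'$ of $\nu$.
3. Build the one new heap of $y$, if there is one. For each nonempty heap of $y$, with top $\nu$, insert $(y,\nu)$.
4. Return to step 2 until $m$ solutions have been output.

**Theorem 8.** *For fixed $k$, Algorithm 1 outputs a difference listing of $m$ best solutions, in order of cost, in time*
$$O\big(Nk^{w+1}+m\log m+mN\min\{1,w/L\}\big).$$

*Proof.* Each solution corresponds to exactly one queue entry. This entry is either present initially or inserted when a unique predecessor, of no greater cost, is extracted. Solutions are therefore output in order of cost, without omission or repetition.

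Finding the cutset takes $O(Nwt)$ time. The BE runs, the precomputed heaps and the output of the roots take
$$O(k^{|S|}Nk^{w+1})=O(Nk^{w+1}+N\sqrt m).$$

For every other output, the parent's values on the changed block are available: they are either its stored block or the defaults for $\sigma$. Computing the child and its heap takes $O(N/t)$ time. There are also $O(t)$ insertions and one extraction. With a Fibonacci heap (Fredman and Tarjan 1987), these take $O(t+\log m)=O(\log m)$ amortized time. Summing over the $m$ outputs gives the bound. ∎

By Theorem 3, no algorithm that outputs a difference listing can reduce the last term by more than a constant factor in the worst case.

## 7 Related Work

We draw on three bodies of work.

The first is $m$-best enumeration. Organizing solutions by their last deviation goes back to Lawler (1972) and, for graphical models, to Nilsson (1998). Sharing fixed heaps of deviations is due to Eppstein (1998). Section 6 uses both devices. What it adds is a cutset, sized according to $m$, that confines almost every step to one small block. The implicit outputs of Eppstein (1998) and Eppstein and Kurz (2017) escape our lower bounds because one pointer can stand for many changed values.

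The second is coding theory. Lafourcade and Vardy (1995) bounded the trellis complexity of a code in terms of its rate and distance by cutting it into sections. Kashyap (2009) proved related bounds for realizations on general graphs. Theorem 2 carries this kind of argument over to the ranked solutions of a weighted model. The example in Theorem 3 is a nonlinear version of the random time-varying convolutional codes studied by Costello (1974). The greedy code in Theorem 7 is Gilbert's (1952).

The third concerns the structure of graphical models. The pieces in Theorem 6 come from nested dissection (George 1973). Batra et al. (2012) motivated diverse $m$-best methods by observing that the best solutions tend to resemble one another. Theorems 2 and 3 show how much resemblance is forced by width alone.

We know of no earlier matching bounds, in terms of $N$, $m$ and $w$, for any of the three measures in Theorem 1.

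## 8 Conclusion

For fixed domain size and $m\le2^{\gamma N}$, we have determined when the product $mN$ is unavoidable in the worst case. It is unavoidable for difference listings when $\log m=O(w)$, for dynamically ordered OR trees when $\log m=O(w+\lambda)$, and for statically ordered OR trees when $\log m=O(w\lambda)$. Beyond each threshold, the best possible saving is the ratio of $\log m$ to that threshold, up to a constant.

The bounds on expansions do not cover AND/OR trees or spaces that merge nodes. The bound on differences applies however the solutions are found. The corresponding expansion bound for AND/OR trees, and the leading constants for the two kinds of ordering, remain open.
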